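# An Elementary Proof of a Corrected Bi-Virus Trichotomy on Networks – An Extremal Limit Point Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doshi, Mallick and Eun stated a trichotomy for two competing *Susceptible-Infected-Susceptible* (SIS) epidemics on overlaid, connected, undirected graphs. The signs of certain eigenvalues are to decide whether trajectories approach the virus-free state, a single-virus state, or the set of coexistence equilibria. We show that each of the three statements fails under its printed assumptions, and we give a short, self-contained proof of a corrected version. Under the same assumptions, with each recovery rate depending only on the node's own state, the virus-free statement holds unchanged. The single-virus statement then holds exactly when there is no coexistence equilibrium, and the coexistence statement holds with convergence from almost every initial point. For homogeneous linear rates we prove all three statements at full strength, and show that the coexistence equilibrium is unique when each virus can invade the other. The convergence proofs use only the Perron–Frobenius theorem and basic analysis.

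## I. Introduction and overview

Competing diseases, products or opinions often reach one population through different networks. The *bi-virus* SIS model describes this with two graphs on a common set of nodes. For one virus with linear rates, Lajmanovich and Yorke [2] showed that a single eigenvalue separates extinction from convergence to a unique endemic state. For two viruses, the natural quantities are the *invasion rates*: the growth rate of each virus when it is rare and its rival is at equilibrium.

The main result of Doshi, Mallick and Eun [1, Theorems V.2–V.4] makes three assertions about non-linear rates, which we state precisely in Section III:

- **(T1)** If neither virus can survive alone, both die out.
- **(T2)** If exactly one invasion rate is positive, the corresponding virus eliminates the other.
- **(T3)** If both are positive, there are extremal coexistence equilibria, and every trajectory carrying both viruses approaches the set of coexistence equilibria.

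***Limitations of existing works.*** The argument in [1] has three gaps. Its single-virus step takes the Jacobian of the recovery rates to be diagonal, which the assumptions do not require. Its proof of (T2) identifies the limit of a monotone trajectory with a stable boundary equilibrium, without excluding an equilibrium in between. Its proof of (T3) infers convergence from upper and lower bounds whose limits may differ.

The available proofs of results of this kind also rest on substantial theory. The proof in [1] imports the Krause–Ranft trichotomy [3] and a theorem on monotone connecting orbits [4]. The abstract theory of two competitors [5]–[7] uses fixed point theory in ordered spaces. Convergence from almost every point, obtained for generic linear bi-virus systems by Ye, Anderson and Liu [8], is drawn from the theory initiated by Hirsch [9], [10].

***Our contributions.*** We do not prove (T1)–(T3) in their printed generality, because all three are false there. We prove the following instead.

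1. Under hypotheses that include the setting treated in the proofs of [1], (T1) holds and (T2), (T3) hold in corrected form (Theorems V.1–V.3).
2. For homogeneous linear rates on undirected graphs, (T1)–(T3) hold as printed, and the equilibrium in (T3) is unique (Theorem VI.1).
3. None of the three corrections can be omitted (Section VII).

The simplification comes from using one observation throughout. In a monotone system, the infimum of all limit points of a set of initial states is an equilibrium, provided that it lies in that set. A scalar barrier verifies the proviso. This yields the single-virus equilibrium, the criterion for exclusion, and both extremal coexistence equilibria. A short averaging argument then gives convergence almost everywhere. No theorem on monotone dynamical systems is imported. Section VI credits the earlier ideas behind these steps.

***Structure of the paper.*** Sections II and III give the notation and models. Section IV treats monotonicity and a single virus. Section V states the main results, Section VI treats linear rates, and Section VII contains the counterexamples. Appendix A lists the standard facts we use, and Appendices B–D contain the remaining proofs.

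## II. Preliminaries

### A. Basic notations

For vectors, $x\le y$ is the entrywise order, $x<y$ means $x\le y$ and $x\ne y$, and $x\ll y$ means strict inequality in every entry. We write $\|\cdot\|$ for the $\ell^1$ norm and $S_x=\operatorname{diag}(\mathbf 1-x)$. The Jacobian of $G$ is $J_G$, and $\lambda(M)$ is the largest real part of an eigenvalue of $M$. A matrix is *Metzler* if its off-diagonal entries are non-negative.

Throughout, $A=[a_{ij}]$ and $B=[b_{ij}]$ are the adjacency matrices of two connected undirected graphs on the same $N\ge2$ nodes.

### B. Bi-virus model with linear rates

Let $x_i$ and $y_i$ be the probabilities that node $i$ carries Virus 1 and Virus 2. The state $z=(x,y)$ lies in
$$D=\{(x,y):x\ge0,\ y\ge0,\ x+y\le\mathbf 1\}.$$
Put $B_x=\{z\in D:x>0\}$ and $B_y=\{z\in D:y>0\}$. The model with *homogeneous linear rates* is
$$\dot x=\beta_1S_{x+y}Ax-\delta_1x,\qquad \dot y=\beta_2S_{x+y}By-\delta_2y, \tag{1}$$
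where $\beta_k,\delta_k>0$. We set $\tau_k=\beta_k/\delta_k$.

## III. Epidemic models with non-linear rates

The general model is
$$\dot x=S_{x+y}G(x)-R(x),\qquad \dot y=S_{x+y}H(y)-S(y), \tag{2}$$
with infection rates $G=[g_i]$, $H=[h_i]$ and recovery rates $R=[r_i]$, $S=[s_i]$. Each assumption below is imposed on $(G,R,A)$ and likewise on $(H,S,B)$.

### A. The printed statement

In [1] the rates are twice differentiable on $[0,1]^N$ and satisfy:

- **(A1)** $G(0)=R(0)=0$.
- **(A2)** $\partial_jg_i>0$ if $j$ is a neighbor of $i$, and $\partial_jg_i=0$ otherwise.
- **(A3)** $\partial_ir_i>0$, $\partial_jr_i\le0$ for $j\ne i$, and $\sum_{j\ne i}\partial_jr_i<\partial_ir_i$.
- **(A4)** $\partial_j\partial_kg_i\le0$ for all $j,k$.
- **(A5)** $\partial_i^2r_i\ge0$, and $\partial_j\partial_kr_i\le0$ for $j,k\ne i$.

Let $x^*$ and $y^*$ be the attracting equilibria of the two viruses spreading alone (see Theorem IV.4). Define
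$$\begin{aligned}\mu_1&=\lambda(J_G(0)-J_R(0)),&\lambda_1&=\lambda(S_{y^*}J_G(0)-J_R(0)),\\ \mu_2&=\lambda(J_H(0)-J_S(0)),&\lambda_2&=\lambda(S_{x^*}J_H(0)-J_S(0)).\end{aligned}$$
Write $(x,y)\le_K(x',y')$ if $x\le x'$ and $y\ge y'$, and use $\ll_K$ when all these inequalities are strict. Let $\mathcal C$ be the set of *coexistence equilibria*, those with $x\gg0$ and $y\gg0$. The assertions of [1] are:

- **(T1)** If $\mu_1,\mu_2\le0$, then $(0,0)$ attracts every point of $D$.
- **(T2)** If $\lambda_1>0\ge\lambda_2$, then $(x^*,0)$ attracts every point of $B_x$, and symmetrically for Virus 2.
- **(T3)** If $\lambda_1,\lambda_2>0$, there are $\hat z,\bar z\in\mathcal C$ with
$$(0,y^*)\ll_K\hat z\le_K\bar z\ll_K(x^*,0), \tag{3}$$
and every trajectory from $B_x\cap B_y$ approaches the set of equilibria between $\hat z$ and $\bar z$.

### B. Our assumptions

We require the rates to be $C^1$ on $[0,1]^N$ and to satisfy:

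- **(H1)** $G(0)=0$; $r_i(x)=0$ if $x_i=0$, and $r_i(x)>0$ if $x_i>0$.
- **(H2)** $\partial_jg_i\ge0$, strictly when $a_{ij}>0$; and $\partial_jr_i\le0$ for $j\ne i$.
- **(H3)** $G(\alpha x)\ge\alpha G(x)$ and $R(\alpha x)\le\alpha R(x)$ for $0\le\alpha\le1$.

These follow from (A1)–(A5) whenever recovery is *local*, meaning that $r_i$ depends only on $x_i$. Indeed, (H1) and (H2) are immediate. For (H3), the function $\alpha\mapsto g_i(\alpha x)$ is concave, $\alpha\mapsto r_i(\alpha x)$ is convex, and both vanish at $0$. Local recovery is assumed in the proof in [1, Appendix E], and it holds in all the examples of that paper.

**Sections IV–VI and Appendices B–D assume (H1)–(H3).** We will often use two consequences: $G(x)\gg0$ when $x\gg0$, and
$$x\le x',\ x_i=x_i'\quad\Longrightarrow\quad 0\le g_i(x)\le g_i(x'),\quad r_i(x)\ge r_i(x'). \tag{4}$$

## IV. Monotone dynamics and the single-virus epidemic

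### A. Monotonicity

Let $\phi_t$ be the flow of (2). The following properties are standard [1], [4], [8]. By *flipped coordinates* we mean $(x,-y)$, in which $\le_K$ becomes $\le$.

**Proposition IV.1.**

(a) $D$ is forward invariant, and $x(t)+y(t)\ll\mathbf 1$ for $t>0$.

(b) If $x(0)=0$, then $x(t)\equiv0$. If $x(0)>0$, then $x(t)\gg0$ for $t>0$. The same holds for $y$.

(c) $\phi_t$ preserves $\le_K$ on $D$ for $t\ge0$.

(d) In flipped coordinates, all entries of $J_{\phi_1}(z)$ are positive for $z\in\operatorname{Int}D$.

*Proof.* On $D$ we have $\dot x_i\ge0$ where $x_i=0$, $\dot y_i\ge0$ where $y_i=0$, and $\dot x_i+\dot y_i<0$ where $x_i+y_i=1$. This gives (a).

For (b), apply Lemma A.2 to $\dot x=M(t)x$, where
$$M(t)=\int_0^1\big[S_{x(t)+y(t)}J_G(\alpha x(t))-J_R(\alpha x(t))\big]\,d\alpha .$$

In flipped coordinates the Jacobian of (2) is
$$\begin{bmatrix}S_{x+y}J_G-\operatorname{diag}G-J_R&\operatorname{diag}G\\ \operatorname{diag}H&S_{x+y}J_H-\operatorname{diag}H-J_S\end{bmatrix},$$
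which is Metzler on the convex set $D$. The difference of two solutions solves a linear system whose matrix is the average of this Jacobian over the segment joining them. Lemma A.2 gives (c).

By (a) and (b), $\operatorname{Int}D$ is forward invariant. There the Jacobian is positive on the edges of both graphs and between $x_i$ and $y_i$. Lemma A.2, applied to the variational equation, gives (d). ∎

### B. Two lemmas

For $X\subseteq D$, let $\Omega(X)$ be the set of all limit points, as $t\to\infty$, of trajectories starting in $X$. Since $D$ is compact, $\phi_t(\Omega(X))=\Omega(X)$ for $t\ge0$.

Every non-empty subset of $D$ has a $\le_K$-infimum $(\inf x,\sup y)$, taken entrywise. It lies in $D$ because $y_i\le1-\inf x_i$ throughout the subset. The same is true of the supremum $(\sup x,\inf y)$.

**Lemma IV.2 (Extremal limit points).** *Let $X\subseteq D$ be non-empty, and let $p$ be the infimum or the supremum of $\Omega(X)$. If $p\in X$, then $p$ is an equilibrium.*

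*Proof.* Let $p$ be the infimum; the other case is symmetric. By monotonicity, $\phi_t(p)$ is a lower bound for $\phi_t(\Omega(X))=\Omega(X)$. Hence $\phi_t(p)\le_Kp$, and so $\phi_{s+t}(p)\le_K\phi_s(p)$ for all $s,t\ge0$. Thus the trajectory of $p$ decreases to a limit. That limit belongs to $\Omega(X)$, so it is $\ge_Kp$. The trajectory is therefore constant. ∎

The second lemma is how we verify that $p\in X$.

**Lemma IV.3 (Invasion).** *Let $0\le b\ll\mathbf 1$ and $\lambda(S_bJ_G(0)-J_R(0))>0$. There is a vector $c\gg0$ such that every trajectory from $B_x$ with $\limsup y(t)\le b$ satisfies $\liminf x(t)\ge c$.*

### C. Convergence of the single-virus model

**Theorem IV.4.** *Consider $\dot x=S_xG(x)-R(x)$ on $[0,1]^N$. If $\mu_1\le0$, every trajectory converges to $x^*=0$. If $\mu_1>0$, there is exactly one non-zero equilibrium $x^*$. It satisfies $0\ll x^*\ll\mathbf 1$ and attracts every non-zero initial point.*

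Lemma IV.3 and Theorem IV.4 are proved in Appendix B. The same theorem for Virus 2 defines $y^*$. Since $(0,y)\le_K(x,y)\le_K(x,0)$, monotonicity gives
$$x\le x^*\ \text{ and }\ y\le y^*\qquad\text{for all }(x,y)\in\Omega(D). \tag{5}$$
In particular, (5) holds at every equilibrium.

## V. Main results for the non-linear bi-virus model

**Theorem V.1 (Convergence to the virus-free equilibrium).** *Assume (H1)–(H3). If $\mu_1,\mu_2\le0$, every trajectory in $D$ converges to $(0,0)$.*

**Theorem V.2 (Convergence to a single-virus equilibrium).** *Assume (H1)–(H3) and $\lambda_1>0$. Then $\hat z=(\hat x,\hat y):=\inf\Omega(B_x)$ is an equilibrium with $\hat x\gg0$. The point $(x^*,0)$ attracts all of $B_x$ if and only if $\mathcal C=\emptyset$, which is the case in particular when $\mu_2\le0$.*

*The symmetric statements hold for $\bar z=(\bar x,\bar y):=\sup\Omega(B_y)$ and $(0,y^*)$ when $\lambda_2>0$.*

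**Theorem V.3 (Convergence to coexistence equilibria).** *Assume (H1)–(H3) and $\lambda_1,\lambda_2>0$.*

(i) *The points $\hat z,\bar z$ belong to $\mathcal C$ and satisfy (3).*

(ii) *Every limit point $w$ of a trajectory from $B_x\cap B_y$ satisfies $\hat z\le_Kw\le_K\bar z$. In particular, all these trajectories converge if $\hat z=\bar z$.*

(iii) *For Lebesgue-almost every initial point in $D$, the trajectory converges to a single point of $\mathcal C$.*

The proofs are in Appendix C. Everything except (iii) follows in a few lines from (5) and the two lemmas. For (iii) we compare the velocity of a trajectory with a positive tangent vector. Either the velocity eventually has one sign, or it is exponentially smaller than that vector. Since $D$ is bounded, the vector grows at most polynomially for almost every initial point.

## VI. Linear rates – discussion and comparison to literature

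For model (1), the symmetry of $A$ and $B$ removes both qualifications in Section V. Here $\lambda_1$ has the sign of $\tau_1\lambda(S_{y^*}A)-1$, and $\lambda_2$ has the sign of $\tau_2\lambda(S_{x^*}B)-1$.

**Theorem VI.1.** *For model (1), with $A$ and $B$ symmetric, non-negative and irreducible, (T1)–(T3) hold as stated. Moreover, if $\lambda_1,\lambda_2>0$, there is exactly one coexistence equilibrium, and it attracts every point of $B_x\cap B_y$.*

The proof is in Appendix D. The theorem contains Corollaries VI.1–VI.3 of [1]. It also shows that the multiple coexistence states reported numerically in [11], for model (1) with $\lambda_1,\lambda_2>0$, cannot be distinct exact equilibria.

***Comparison to existing literature.*** Theorems V.2 and V.3(i)–(ii) have the form familiar from abstract competition theory, due to Hess and Lazer [5], Hsu, Smith and Waltman [6], and Lam and Munther [7]. Our contribution there is the direct proof. Lemma IV.2 adapts the use of infima and suprema of limit sets by Jiang [12] and by Hirsch and Smith [13]. Lemma IV.3 is a standard subsolution argument, and the uniqueness step in Theorem IV.4 is Krasnosel'skii's argument for sublinear maps [14].

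Conclusions like Theorem V.3(iii) are classical [9], [10], as is the use of Fubini's theorem along ordered lines. The alignment of tangent vectors by positive matrices goes back to Birkhoff [15]. It is central to the work of Forni and Sepulchre [16] and to Sontag's recent exposition [17]. We obtain it from Doeblin's averaging estimate. We have not seen elsewhere its combination with an integral bound on tangent vectors, which is what lets us avoid Hirsch's limit set dichotomy.

The inequality behind Theorem VI.1 is adapted from Lotka–Volterra competition with dispersal: see He and Ni [18], Bai and Li [19] for symmetric kernels, and Chen, Shi, Shuai and Wu [20] for patches. We know of no earlier application of it to (1).

For general linear rates, Anderson and Ye [21] report a numerical example whose attracting equilibria are one boundary point and one coexistence point. This already points to the failure of (T2), and Example VII.2 gives an exact instance within (A1)–(A5). They also note that no limit cycle was known for their model. Example VII.3 has non-linear recovery rates, so it does not settle that question.

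Finally, (T1)–(T3) do not cover the case $\lambda_1,\lambda_2\le0$ with $x^*,y^*\gg0$. That case does occur [8], and we do not treat it.

## VII. Counterexamples

All three examples satisfy (A1)–(A5) on connected undirected graphs. The last two have local recovery, so they also satisfy (H1)–(H3).

**Example VII.1 ((T1) can fail when recovery is not local).** On a triangle, give both viruses the rates
$$\begin{aligned}G(x)&=(70x_2+x_3,\ \ 70x_1+x_3,\ \ 5x_1+5x_2),\\ R(x)&=(27x_1(3-x_3),\ \ 27x_2(3-x_3),\ \ x_3).\end{aligned}$$
The recovery rates are non-negative, and (A3) holds even with absolute values in the sum. All the second derivatives named in (A4) and (A5) vanish.

The matrix $J_G(0)-J_R(0)$ maps $(2,2,21)$ to $-\mathbf 1$, so $\mu_1=\mu_2<0$. Yet at $x=(\frac1{10},\frac1{10},\frac12)$ we have
$$S_xG(x)=R(x)=(\tfrac{27}4,\tfrac{27}4,\tfrac12).$$
Hence $(x,0)$ is a non-zero equilibrium.

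**Example VII.2 ((T2) can fail for heterogeneous linear rates).** Take four nodes, $R(x)=x$, $S(y)=y$, and
$$\begin{aligned}g_1=g_3&=4x_2+x_4,& g_2=g_4&=4x_1+x_3,\\ h_1=h_2&=8(y_3+y_4),& h_3=h_4&=\tfrac12(y_1+y_2).\end{aligned}$$
Both graphs are 4-cycles. Writing $[a,b]$ for $(a,a,b,b)$, we have $G[a,b]=[4a+b,4a+b]$ and $H[a,b]=[16b,a]$. Substitution shows that
$$x^*=[\tfrac45,\tfrac45],\qquad y^*=[\tfrac{15}{17},\tfrac{15}{32}].$$
The matrices defining $\lambda_1$ and $\lambda_2$ have the positive eigenvectors $[\frac2{17},\frac{17}{32}]$ and $[4,1]$, respectively. Thus
$$\lambda_1=\tfrac8{17}+\tfrac{17}{32}-1=\tfrac1{544}>0,\qquad\lambda_2=\tfrac45-1<0.$$
However, $x=\frac1{56}[1,4]$, $y=\frac1{56}[48,24]$ is a coexistence equilibrium, since
$$\mathbf 1-x-y=[\tfrac18,\tfrac12],\qquad G(x)=\tfrac1{56}[8,8],\qquad H(y)=\tfrac1{56}[384,48].$$
By monotonicity, Virus 2 persists from every initial point $\le_K(x,y)$. So (T2) fails on a set with non-empty interior.

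**Example VII.3 ((T3) can fail because of a periodic orbit).** Both graphs are the prism with nodes $(c,k)$, where $c\in\{1,2\}$ and $k\in\mathbb Z/20\mathbb Z$. Put $(u_1,u_2)=(\frac14,\frac12)$ and $(d_1,d_2)=(2,3)$. For a parameter $\theta\in(0,1)$, let
$$\begin{aligned}g_{1,k}(x)&=4x_{2,k}+3x_{1,k+1}+x_{1,k-1},\\ g_{2,k}(x)&=24x_{1,k}+3x_{2,k+1}+x_{2,k-1},\\ r_{c,k}(x)&=\rho_c(x_{c,k}),\qquad \rho_c(\xi)=\xi+\frac{d_c^2\xi^2}{(d_c-\theta)\xi+\theta u_c}.\end{aligned}$$
Each $\rho_c$ is analytic, increasing and convex on $[0,1]$, with
$$\rho_c(0)=0,\quad\rho_c'(0)=1,\quad\rho_c(u_c)=(1+d_c)u_c,\quad\rho_c'(u_c)=1+d_c+\theta.$$
Let $\Pi$ exchange the two layers, and set $H(y)=\Pi G(\Pi y)$ and $S(y)=\Pi R(\Pi y)$.

*Both invasion rates are positive.* Suppose $x^*_{c,k}\ge\frac78$. By convexity, the recovery rate at that node is at least $\frac78(1+d_c)$, which is $\frac{21}8$ for $c=1$ and $\frac72$ for $c=2$. Since $x^*\ll\mathbf 1$, the infection term is less than $1$ and $\frac72$, respectively. This contradiction shows that $x^*\ll\frac78\mathbf 1$. The row sums of $J_H(0)$ are at least $8$ and $J_S(0)=I$, so
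$$(S_{x^*}J_H(0)-J_S(0))\mathbf 1\gg0.$$
Hence $\lambda_2>0$, and $\lambda_1=\lambda_2$ by symmetry.

*There is a periodic orbit.* Let $u_{c,k}=u_c$. On the two layers, $G(u)$ takes the values $3,8$ and $R(u)$ takes the values $\frac34,2$. Since $\mathbf 1-u-\Pi u=\frac14\mathbf 1$, the point $(u,\Pi u)$ is an equilibrium for every $\theta$.

Consider perturbations $(\eta,\pm\Pi\eta)$ with $\eta_{c,k}=v_ce^{\mathrm ik\chi}$, where $\chi=\pi j/10$ and $j=0,\dots,19$. These span $\mathbb C^{80}$, and the Jacobian acts on $(v_1,v_2)$ by
$$\Big(\cos\chi+\tfrac{\mathrm i}2\sin\chi-\theta\Big)I+\begin{bmatrix}-6&1\mp3\\6\mp8&-12\end{bmatrix}.$$
The 80 eigenvalues are therefore
$$\cos\chi+\tfrac{\mathrm i}2\sin\chi-\theta-9+\nu,\qquad\nu\in\{\pm\sqrt{13},\pm\sqrt{65}\}.$$
Let $\theta_0=\cos\frac\pi{10}+\sqrt{65}-9$. It lies in $(0,1)$, since $\cos\frac\pi{10}>0.95$ and $8.06<\sqrt{65}<9$. At $\theta_0$ the only eigenvalues on the imaginary axis are the simple pair $\pm\frac{\mathrm i}2\sin\frac\pi{10}$. Their real part has derivative $-1$ in $\theta$.

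By Theorem A.3, for some $\theta$ near $\theta_0$ there is a non-constant periodic orbit in $\operatorname{Int}D$. It stays at positive distance from the closed set of equilibria, contrary to (T3).

## VIII. Concluding remarks

Under (H1)–(H3), a positive invasion rate guarantees that a virus persists, and the extremal equilibria then arise as infima and suprema of limit points. The signs of the invasion rates alone guarantee neither the extinction of the rival nor the convergence of every trajectory. For homogeneous linear rates on undirected graphs, symmetry supplies what is missing in (T2) and (T3). It would be useful to know which non-linear rates share this property.

## Appendix A. Results from matrix and ODE theory

**Theorem A.1 (Perron–Frobenius [22]).** *If $M$ is irreducible and Metzler, then $\lambda(M)$ is a simple eigenvalue with strictly positive left and right eigenvectors.*

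Pairing with the left eigenvector shows that every positive eigenvector belongs to $\lambda(M)$. It also shows, for $u\gg0$, that $Mu\gg0$ implies $\lambda(M)>0$ and that $Mu\ll0$ implies $\lambda(M)<0$.

**Lemma A.2.** *Let $M(t)$ be continuous and Metzler on $[0,T]$, and let $\dot\Phi=M(t)\Phi$ with $\Phi(0)=I$. Then $\Phi(t)$ is non-negative. If, for $t>0$, $M(t)$ is positive on the edges of a fixed strongly connected graph, then all entries of $\Phi(t)$ are positive for $t>0$.*

*Proof.* Adding $cI$ to $M$ multiplies $\Phi$ by $e^{ct}$, so we may assume that $M$ is non-negative. Then every term of the Picard series for $\Phi$ is non-negative. A path of length $k$ from $i$ to $j$ makes the $(i,j)$ entry of the $k$-th term positive. ∎

The next result is used only in Example VII.3.

**Theorem A.3 (Hopf [23]).** *Let $F(z,\theta)$ be analytic near $(z_0,\theta_0)$, with $F(z_0,\theta)=0$. Suppose that the Jacobian in $z$ at $(z_0,\theta_0)$ has a simple pair of non-zero imaginary eigenvalues and no other eigenvalue on the imaginary axis. Suppose also that this pair crosses the axis with non-zero speed as $\theta$ varies. Then $\dot z=F(z,\theta)$ has non-constant periodic orbits arbitrarily close to $z_0$, for parameter values arbitrarily close to $\theta_0$.*

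## Appendix B. Proofs of the results in Section IV

***Proof of Lemma IV.3.*** Let $2\gamma=\lambda(S_bJ_G(0)-J_R(0))>0$, with eigenvector $u\gg0$. As $\varepsilon\to0$, uniformly in $0<\alpha\le\varepsilon$,
$$\alpha^{-1}\big[S_{b+\varepsilon(\mathbf 1+u)}G(\alpha u)-R(\alpha u)\big]\longrightarrow2\gamma u .$$
Fix $\varepsilon>0$ so small that $b+\varepsilon(\mathbf 1+u)\ll\mathbf 1$ and the left side is $\gg\gamma u$ for all these $\alpha$.

Given a trajectory as in the lemma, choose $T>0$ with $y(t)\le b+\varepsilon\mathbf 1$ for $t\ge T$. Since $x(T)\gg0$, we can choose $\alpha(T)\in(0,\varepsilon)$ with $x(T)\gg\alpha(T)u$. Let $\alpha(t)$ solve $\dot\alpha=\gamma\alpha(1-\alpha/\varepsilon)$, so that $\alpha(t)$ increases to $\varepsilon$.

Suppose that $x(t)\gg\alpha(t)u$ fails for a first time $t>T$. At that time $x\ge\alpha u$, and for some $i$ we have $x_i=\alpha u_i$ and $\dot x_i\le\dot\alpha u_i$. But (4) gives
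$$\dot x_i\ge(1-b_i-\varepsilon-\varepsilon u_i)\,g_i(\alpha u)-r_i(\alpha u)>\gamma\alpha u_i>\dot\alpha u_i ,$$
a contradiction. So the lemma holds with $c=\varepsilon u$. ∎

***Proof of Theorem IV.4.*** By Proposition IV.1, a non-zero equilibrium $x$ satisfies $0\ll x\ll\mathbf 1$.

*There is no non-zero equilibrium if $\mu_1\le0$.* Dividing (H3) by $\alpha$ and letting $\alpha\to0$ gives $J_G(0)x\ge G(x)$ and $J_R(0)x\le R(x)$. At a non-zero equilibrium,
$$(J_G(0)-J_R(0))x\ge G(x)-R(x)=\operatorname{diag}(x)G(x)\gg0,$$
so $\mu_1>0$.

*There is never more than one.* Given two, label them $x,x'$ so that $\alpha=\min_jx_j'/x_j<1$, and let $i$ attain the minimum. By (4) and (H3),
$$\begin{aligned}0=(1-x_i')g_i(x')-r_i(x')&\ge\alpha\big[(1-\alpha x_i)g_i(x)-r_i(x)\big]\\&=\alpha(1-\alpha)x_ig_i(x)>0,\end{aligned}$$
which is impossible.

*Convergence.* If $\mu_1\le0$, take $X=\{z\in D:y=0\}$. The supremum of $\Omega(X)$ lies in $X$, so by Lemma IV.2 it is an equilibrium. It is therefore $(0,0)$, and every trajectory in $X$ converges to it.

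If $\mu_1>0$, take $X=\{z\in B_x:y=0\}$. By Lemma IV.3 with $b=0$, both the infimum and the supremum of $\Omega(X)$ lie in $X$. By Lemma IV.2 both are non-zero equilibria, so they coincide. Thus $\Omega(X)$ is a single point. ∎

## Appendix C. Proofs of the main results

***Proof of Theorem V.1.*** Here $x^*=y^*=0$, so (5) gives $\Omega(D)=\{(0,0)\}$. ∎

***Proof of Theorem V.2.*** By (5), Lemma IV.3 applies with $b=y^*$ to every trajectory from $B_x$. Hence $\hat x\gg0$, so $\hat z\in B_x$. By Lemma IV.2, $\hat z$ is an equilibrium.

If $\mathcal C=\emptyset$, then $\hat y=0$ by Proposition IV.1(b), and $\hat x=x^*$ by Theorem IV.4. So $(x^*,0)$ is a lower bound for $\Omega(B_x)$. By (5) it is also an upper bound, and therefore $\Omega(B_x)=\{(x^*,0)\}$.

Conversely, a point of $\mathcal C$ lies in $B_x$ and is not attracted to $(x^*,0)$. Finally, if $\mu_2\le0$, then $y^*=0$ and (5) gives $\mathcal C=\emptyset$. ∎

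***Proof of Theorem V.3(i) and (ii).*** Part (ii) holds by the definitions of $\hat z$ and $\bar z$, and it implies $\hat z\le_K\bar z$. By Theorem V.2 both points are equilibria, with $\bar x\ge\hat x\gg0$ and $\hat y\ge\bar y\gg0$. So both belong to $\mathcal C$.

By (5), $\bar x\le x^*$. If $\bar x_i=x_i^*$ for some $i$, then (4) and $\bar y_ig_i(\bar x)>0$ give
$$0=(1-\bar x_i-\bar y_i)g_i(\bar x)-r_i(\bar x)<(1-x_i^*)g_i(x^*)-r_i(x^*)=0.$$
Hence $\bar x\ll x^*$. Symmetrically $\hat y\ll y^*$, which proves (3). ∎

***Proof of Theorem V.3(iii).*** We work in flipped coordinates. The boundary of $D$ has measure zero, so it suffices to consider $z\in\operatorname{Int}D$. For integers $n\ge0$, put $v_n(z)=J_{\phi_n}(z)\mathbf 1\gg0$.

*Step 1: $v_n$ grows slowly for almost every $z$.* The function $s\mapsto\mathbf 1^T\phi_n(z+s\mathbf 1)$ takes values in $[-N,N]$ and has derivative $\|v_n(z+s\mathbf 1)\|$. Each line parallel to $\mathbf 1$ meets $\operatorname{Int}D$ in an interval, over which this derivative has integral at most $2N$. By Fubini's theorem, $\int_{\operatorname{Int}D}\|v_n\|\,dz$ is bounded independently of $n$. Hence $\sum_{n\ge1}n^{-2}\|v_n\|$ is integrable, and
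$$\|v_n(z)\|=O(n^2)\quad\text{for almost every }z. \tag{6}$$
Fix such a point $z$.

*Step 2: the velocity aligns with $v_n$.* The limit points of $z$ have $x,y\gg0$ by (ii). They have $x+y\ll\mathbf 1$ because they lie in $\phi_1(D)$. So the trajectory has compact closure in $\operatorname{Int}D$. By Proposition IV.1(d) and continuity, the entries of all the matrices $P_n=J_{\phi_1}(\phi_n(z))$ lie in one interval $[m,M]$ with $0<m<M$. Put $\kappa=m/M$.

The velocity $w(t)=\frac{d}{dt}\phi_t(z)$ solves the variational equation. Thus $w(n+1)=P_nw(n)$, and likewise $v_{n+1}=P_nv_n$. The ratios $\xi_{n,i}=w_i(n)/v_{n,i}$ therefore satisfy
$$\xi_{n+1}=T_n\xi_n,\qquad (T_n)_{ij}=\frac{(P_n)_{ij}\,v_{n,j}}{(P_nv_n)_i}\ge\kappa\,\frac{v_{n,j}}{\|v_n\|}.$$
Each row of $T_n$ sums to $1$, and the lower bound is a part of total mass $\kappa$ common to all rows. Writing $\operatorname{osc}\xi=\max_i\xi_i-\min_i\xi_i$, we obtain
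$$\operatorname{osc}\xi_{n+1}\le(1-\kappa)\operatorname{osc}\xi_n. \tag{7}$$

*Step 3: convergence.* If $w(n)\ge0$ or $w(n)\le0$ for some $n$, Lemma A.2 shows that $w(t)$ keeps this sign for $t\ge n$. The trajectory is then eventually monotone, so it converges.

Otherwise every $\xi_n$ has entries of both signs, so $|\xi_{n,i}|\le\operatorname{osc}\xi_n$. By (6) and (7),
$$\|w(n)\|\le\|v_n\|\operatorname{osc}\xi_n=O\big(n^2(1-\kappa)^n\big).$$
The Jacobian of (2) is bounded on $D$, so Gronwall's inequality gives $\|w(t)\|\le C\|w(n)\|$ on $[n,n+1]$, with $C$ independent of $n$. The trajectory has finite length, and again it converges.

In both cases the limit is an equilibrium in $\operatorname{Int}D$, and so it belongs to $\mathcal C$. ∎

## Appendix D. Proof of the result in Section VI

**Lemma D.1.** *In model (1) with symmetric $A$ and $B$, let $(x,y)\le_K(x',y')$ be distinct equilibria with $(x,y)\in\mathcal C$. Suppose that either $(x',y')\in\mathcal C$, or $(x',y')=(x^*,0)$ and $\lambda_2\le0$. Then $\lambda_1=0$.*

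*Proof.* Put $\sigma_i=(1-x_i-y_i)^{-1}$, and define $\sigma_i'$ in the same way. The equilibrium equations are
$$\tau_1(Ax)_i=\sigma_ix_i,\qquad\tau_2(By)_i=\sigma_iy_i, \tag{8}$$
together with their primed versions. Let $p=x'-x\ge0$, $q=y-y'\ge0$, and
$$d_i=\sigma_i'-\sigma_i=\sigma_i\sigma_i'(p_i-q_i).$$

Set $t_i=x_i'/x_i\ge1$ and $\psi(t)=(t-1)^2/t$, which is increasing on $[1,\infty)$. By (8),
$$d_ip_i^2=\tau_1p_i^2\sum_ja_{ij}\Big(\frac{x_j'}{x_i'}-\frac{x_j}{x_i}\Big)=\tau_1\sum_ja_{ij}x_ix_j(t_j-t_i)\psi(t_i).$$
Summing over $i$ and using $a_{ij}=a_{ji}$ gives
$$\sum_id_ip_i^2=-\frac{\tau_1}2\sum_{i,j}a_{ij}x_ix_j(t_i-t_j)\big(\psi(t_i)-\psi(t_j)\big)\le0. \tag{9}$$

We next show that
$$\sum_id_iq_i^2\ge0. \tag{10}$$
If $y'\gg0$, this is the same computation for $B$ and the pair $y'\le y$, with $-d$ in place of $d$. In the other case $q=y$. The symmetric matrix $\tau_2S_{x^*}^{1/2}BS_{x^*}^{1/2}$ is similar to $\tau_2S_{x^*}B$, so its eigenvalues are at most $1$ because $\lambda_2\le0$. Hence
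$$\sum_i\sigma_iy_i^2=\tau_2\,y^TBy\le y^TS_{x^*}^{-1}y=\sum_i\sigma_i'y_i^2,$$
which is (10).

Subtracting (10) from (9) gives
$$\sum_i\sigma_i\sigma_i'(p_i-q_i)^2(p_i+q_i)\le0.$$
Therefore $p=q$ and $\sigma=\sigma'$. Also $p\ne0$, since the equilibria are distinct.

By (8), the matrix $\tau_1S_{x+y}A$ now fixes both $x$ and $p$, and $\tau_2S_{x+y}B$ fixes both $y$ and $q$. By Theorem A.1, $x$ and $y$ are multiples of $p=q$. Both matrices therefore fix $x+y$. For the second matrix, this says that $x+y$ is a non-zero equilibrium of Virus 2 alone, so $x+y=y^*$. For the first, it then says that $\tau_1S_{y^*}Ay^*=y^*$. Hence $\lambda_1=0$. ∎

***Proof of Theorem VI.1.*** Model (1) satisfies (H1)–(H3), so (T1) is Theorem V.1.

Let $\lambda_1>0\ge\lambda_2$. By (5), any point of $\mathcal C$ is $\le_K(x^*,0)$, and Lemma D.1 would then give $\lambda_1=0$. Thus $\mathcal C=\emptyset$, and (T2) follows from Theorem V.2. The case $\lambda_2>0\ge\lambda_1$ is symmetric.

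If $\lambda_1,\lambda_2>0$, Lemma D.1 forces $\hat z=\bar z$. By Theorem V.3(i) and (ii), this point satisfies (3) and attracts all of $B_x\cap B_y$. In particular, it is the only coexistence equilibrium. ∎
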